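\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\real}{\mathbb{R}}
\newcommand{\cplx}{\mathbb{C}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\pol}{\mathcal{P}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\meas}{meas}
\newenvironment{pf}{\noindent\textbf{Proof.}}{\hfill$\blacksquare$\medskip}

\begin{document}

\begin{center}
\textbf{\Large Sharp Lower Bounds for Patchy Solutions of\\
Francis--Byrnes--Isidori Equations with\\[3pt]
Delayed or Distributed Zero Dynamics}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
For a planar analytic exosystem, the patchy method of Aguilar and Krener approximates the solution of the Francis--Byrnes--Isidori (FBI) equations by radial polynomials on annuli. We ask how accurate such an approximation can be with $M$ coefficient functions. If the linear part of the zero dynamics has a bounded holomorphic transfer matrix within a distance of order $\beta(y)$ from each point $\pm iy$, then the method attains the error $e^{-cE}$, where $E^2=M\beta(E)$. Suppose also that $\beta(y)=o(y)$, that non-negligible poles occur at this distance, that the exosystem is not isochronous, and that the harmonics of the reference obey an exponential lower bound. Then no choice of annuli, degrees and coefficients does better than $e^{-CE}$. For linear zero dynamics this holds for all large $M$. For nonlinear zero dynamics it holds for infinitely many $M$, for almost every scaling of the reference. A Duffing reference and a single delay give an exponent of exact order $\sqrt{M\log M}$.
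\end{abstract}

\section{Introduction}\label{sec:intro}
Let a plant and an exosystem be given in the normal form
\begin{equation}\label{eqn:plant}
\begin{aligned}
z&=G(d/dt)\,F(z,\xi)\\
\dot\xi_1&=\xi_2,\ \ldots,\ \dot\xi_{d-1}=\xi_d,\qquad \dot\xi_d=f_1(z,\xi)+f_2(z,\xi)u\\
\dot w&=s(w)
\end{aligned}
\end{equation}
with $z\in\real^n$, $\xi\in\real^d$, $u\in\real$ and $w\in\real^2$. The output $\xi_1$ is to follow a reference $p(w)$. The maps $F,f_1,f_2,s,p$ are real analytic near the origin, where $F$, $\partial F/\partial z$, $f_1$, $s$ and $p$ vanish and $f_2$ does not. The first equation describes the \textit{zero dynamics}, and the transfer matrix $G$, with $G(\bar\lambda)=\overline{G(\lambda)}$, is their linear part. The choice $G(\lambda)=(\lambda I-A_0)^{-1}$ gives the ordinary differential equation $\dot z=A_0z+F(z,\xi)$. Other choices give delay equations and distributed systems.

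Francis \cite{Fr77} for linear systems, and Isidori and Byrnes \cite{IB90} for nonlinear ones, reduced the design of a tracking controller to what are now called the FBI equations. Fridman \cite{Fri03} derived their counterpart for systems with delay. For \eqref{eqn:plant}, exact tracking forces $\xi=\varphi(w):=(p,L_sp,\ldots,L_s^{d-1}p)(w)$. What remains is to find a map $z=\phi(w)$ such that
\begin{equation}\label{eqn:fbi}
\phi=G(L_s)\,F(\phi,\varphi),
\end{equation}
after which the feedforward control is $(L_s^dp-f_1(\phi,\varphi))/f_2(\phi,\varphi)$. In the finite-dimensional case \eqref{eqn:fbi} is a center manifold equation.

Huang and Rugh \cite{HR92} approximate $\phi$ by its Taylor polynomials at the origin. Aguilar and Krener \cite{AK}, adapting \cite{NK07}, instead cut a neighborhood of the origin into annuli bounded by orbits of the exosystem, and use a radial Taylor polynomial on each annulus. With the help of a theorem of Aulbach \cite{Au85} they prove the following.

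\begin{theorem}[Aguilar--Krener]\label{thm:AK}
Let the zero dynamics be an analytic ordinary differential equation with a hyperbolic equilibrium, and let the exosystem be a planar analytic center with non-zero eigenvalues. Then \eqref{eqn:fbi} has a unique local solution, and it is analytic. The patchy approximations of fixed order $N$ on $\nu$ equally spaced annuli converge to it uniformly, with error $O(\nu^{-N-1})$.
\end{theorem}

Aguilar \cite{Ag12} later showed that, for periodic exosystems, unique solvability requires only a non-resonance condition in place of hyperbolicity. For analytic equations with constant delays, periodic solutions are analytic in time \cite{Nu73}. Their dependence on parameters, which is what matters in the radial direction, is discussed among the open problems of Mallet-Paret and Nussbaum \cite[\S6]{MN14}. Smooth branches of periodic solutions are constructed in \cite{Si12}, and formal expansions of all orders in \cite{CCL,CPR}. We are not aware of earlier work that determines the growth of such expansions, or the best rate of piecewise polynomial approximation for \eqref{eqn:fbi}.

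In this paper we determine that rate, up to a constant factor in the exponent. The cost of an approximation is the total number $M$ of its angle-dependent coefficients; in \cite{AK} each of them, outside the innermost patch, requires one periodic boundary value problem. Let $\beta(y)$ measure the width, at height $y$, of a region about the imaginary axis in which $G$ is holomorphic and bounded. Define $E=E(M)$ by
\begin{equation}\label{eqn:E}
E^2=M\beta(E).
\end{equation}
We show that the patchy method attains the error $e^{-cE(M)}$ when its order and its number of annuli are properly balanced. Typical cases are the following.
\begin{center}
\begin{tabular}{lll}
zero dynamics & $\beta(y)$ & order of $E(M)$\\ \hline
ordinary differential equation & $1+y$ & $M$\\
modes with power-law damping & $(1+y)^\alpha$, $0<\alpha<1$ & $M^{1/(2-\alpha)}$\\
retarded delay equation & $\log(e+y)$ & $\sqrt{M\log M}$\\
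string with boundary damping & $1$ & $\sqrt M$
\end{tabular}
\end{center}

Our main result is a matching lower bound $e^{-CE(M)}$, valid for arbitrary annuli, degrees and coefficients. It has two further hypotheses. Condition (P) says that $\beta(y)=o(y)$ and that the linearized zero dynamics have non-negligible poles at distance $O(\beta(y))$ from $iy$. Condition (R) says that the frequency of the exosystem varies with the amplitude, and that the harmonics of the reference obey an exponential lower bound. It holds for the Duffing reference used in \cite{AK}. For linear zero dynamics the lower bound holds for all large $M$, and we also find the exact order of growth of the radial Taylor coefficients. For nonlinear zero dynamics, and almost every scaling of the reference, it holds for infinitely many $M$, and for all large $M$ after a loss of $\log\log M$ in the exponent. The first row of the table falls outside (P), and a separate example shows that it is sharp.

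Section~\ref{sec:smooth} solves \eqref{eqn:fbi} and estimates the derivatives of the solution. Section~\ref{sec:approx} proves the upper and lower bounds. Section~\ref{sec:examples} verifies the hypotheses for the systems in the table and for a cart and pendulum with a delayed torque.

\begin{remark}\label{rem:standing}
Throughout, as in Theorem~\ref{thm:AK}, the origin is a center of the exosystem with non-zero eigenvalues. We choose linear coordinates in which $\frac{\partial s}{\partial w}(0)$ is skew-symmetric. We study only \eqref{eqn:fbi}, and not the design of a stabilizing feedback. The letters $c$ and $C$ denote positive constants that depend on the data and may change from line to line.
\end{remark}

%=====================================================
\section{Smooth and periodic solutions to the FBI equations}\label{sec:smooth}
By the Poincar\'e--Lyapunov theorem \cite{Bi79}, there is a real analytic local coordinate $\zeta=\zeta(w)\in\cplx$ in which the exosystem reads $\dot\zeta=i\omega\zeta$, where $\omega>0$ is an analytic function of $|\zeta|^2$. Thus the frequency $\omega(w)$ is analytic. The flow $W(\sigma,w)$ of $s/\omega$ is $2\pi$-periodic in the phase $\sigma$, and it is holomorphic for $|\im\sigma|\le2$ and small $w\in\cplx^2$. The \textit{harmonics} of a function $f$ are
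\[
\hat f_k(w)=\frac1{2\pi}\int_0^{2\pi}f(W(\sigma,w))e^{-ik\sigma}\,d\sigma,\qquad k\in\mathbb Z.
\]
Since $L_s$ multiplies the $k$th harmonic by $ik\omega$, the meaning of \eqref{eqn:fbi} is
\begin{equation}\label{eqn:fbi-k}
\hat\phi_k(w)=G(ik\omega(w))\,\widehat{F(\phi,\varphi)}_k(w),\qquad k\in\mathbb Z.
\end{equation}
For ordinary and retarded equations this says exactly that $\phi(w(t))$ solves the zero dynamics driven by $\varphi(w(t))$.

A \textit{width function} is a continuous nondecreasing function $\beta:[0,\infty)\to(0,\infty)$ such that
\[
\delta(y):=\beta(y)/y
\]
is nonincreasing for $y>0$. Equation \eqref{eqn:E}, that is $E=M\delta(E)$, then has a unique positive solution $E(M)$, which increases to infinity with $M$. For $A\ge1$,
\begin{equation}\label{eqn:scaling}
\beta(Ay)\le A\beta(y),\qquad \delta(Ay)\ge\delta(y)/A,\qquad E(AM)\le AE(M).
\end{equation}
Our hyperbolicity hypothesis is the following.
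\begin{itemize}
\item[(H)] For some $c_0>0$, the matrix $G$ is holomorphic and bounded on the region $|\re\lambda|<c_0\beta(|\im\lambda|)$.
\end{itemize}
For later use we allow the reference $p$ to be replaced by $\mu p$, with $\mu$ a complex number. This replaces $\varphi$ by $\mu\varphi$.

\begin{theorem}\label{thm:smooth}
Assume \textup{(H)}. There are $\eta>0$ and an invariant neighborhood $U\subset\real^2$ of the origin such that, for $|\mu|<7$, equation \eqref{eqn:fbi} with reference $\mu p$ has exactly one continuous solution $\phi^\mu$ on $U$ with $|\phi^\mu|\le\eta$. It depends holomorphically on $\mu$ in the supremum norm, and it is real for real $\mu$. It is $C^\infty$ in $w$, and its derivatives in any unit direction $v\in\real^2$ satisfy
\begin{equation}\label{eqn:deriv}
\frac1{m!}\sup_U|\partial_v^m\phi^\mu|\le C\left(\frac{C}{\delta(m)}\right)^m,\qquad m\ge1.
\end{equation}
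\end{theorem}

\begin{pf}
We use the Galerkin method for periodic solutions \cite{Ur65}, keeping track of the complex domain on which each truncation is defined. For $b\in\{0,1\}$ and a loop $Z=\sum\hat Z_ke^{ik\sigma}$, put $\|Z\|_b=\sum|\hat Z_k|e^{b|k|}$. On scalar loops these are Banach algebra norms. The loop $\Xi(\sigma)=\mu\varphi(W(\sigma,w))$ depends holomorphically on $(w,\mu)$, and $\|\Xi\|_1=O(|w|)$.

Let $\Gamma$ bound $G$ on the region in (H). Expand $F$ in a power series, and recall that $F$ and $\partial F/\partial z$ vanish at the origin. We can then choose $\eta$, and afterwards $\rho_0$, so that for complex $|w|<\rho_0$ and both values of $b$,
\begin{equation}\label{eqn:lip}
\|F(Z,\Xi)\|_b\le\frac\eta\Gamma,\qquad
\|F(Z,\Xi)-F(Z',\Xi)\|_b\le\frac1{2\Gamma}\|Z-Z'\|_b
\end{equation}
whenever $\|Z\|_b,\|Z'\|_b\le\eta$. We may also assume that $\omega$ is Lipschitz and $\re\omega\ge\omega(0)/2$ for $|w|<\rho_0$. For $K\ge1$ let
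\[
V_K=\{w\in\cplx^2:|w|<\rho_0,\ |\im w|<c_1\delta(K)\}.
\]
These sets decrease with $K$. If $w\in V_K$ and $1\le|k|\le K$, then $\lambda=ik\omega(w)$ satisfies
\[
|\re\lambda|\le Cc_1|k|\delta(K)\le Cc_1\beta(|k|),\qquad \beta(|\im\lambda|)\ge c\beta(|k|).
\]
Fix $c_1$ so small that these points lie in the region in (H), and that $c_1\delta(1)<\rho_0/2$. For $w\in V_K$ the map
\[
T_KZ=\sum_{|k|\le K}G(ik\omega(w))\,\widehat{F(Z,\Xi)}_k\,e^{ik\sigma}
\]
then sends the ball $\|Z\|_b\le\eta$ into itself, with Lipschitz constant $1/2$. Its fixed point $Z_K(\sigma,w)$ is the same for both values of $b$. It is holomorphic in $(w,\mu)$, being the uniform limit of the iterates of $0$.

On $V_{K+1}$, the first inequality in \eqref{eqn:lip} with $b=1$ gives $\|(T_{K+1}-T_K)Z_K\|_0\le\eta e^{-K-1}$. The contraction property with $b=0$ therefore gives
\begin{equation}\label{eqn:galerkin}
\|Z_{K+1}-Z_K\|_0\le2\eta e^{-K-1}\qquad\text{on }V_{K+1}.
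\end{equation}
Let $U$ be a real invariant neighborhood of the origin contained in $|w|<\rho_0/2$, and put $\phi^\mu(w)=\lim_KZ_K(0,w)$ on $U$. Uniqueness of the fixed point gives $Z_K(0,W(\sigma,w))=Z_K(\sigma,w)$, so the limit satisfies \eqref{eqn:fbi-k}. The convergence is uniform, so the limit is holomorphic in $\mu$.

Decreasing $\eta$ and $\rho_0$ at the outset, we may assume that the Lipschitz bound in \eqref{eqn:lip} also holds pointwise. By Parseval's identity, the $L^2$ distance on an orbit between two solutions bounded by $\eta$ is then at most half of itself. This proves uniqueness, and hence reality for real $\mu$.

Finally, $V_K$ contains the complex disk of radius $c_1\delta(K)$ in the direction $v$ about each point of $U$. Cauchy's inequality and \eqref{eqn:galerkin} bound the left side of \eqref{eqn:deriv} by
\[
3\eta\sum_{K\ge1}e^{-K}(c_1\delta(K))^{-m}.
\]
By \eqref{eqn:scaling},
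\[
\delta(K)^{-m}\le\delta(m)^{-m}\max(1,K/m)^m\le\delta(m)^{-m}2^me^{K/2},
\]
which proves \eqref{eqn:deriv}. The same estimate on polydisks shows that all partial derivatives of $Z_K(0,\cdot)$ converge uniformly, so $\phi^\mu$ is $C^\infty$.
\end{pf}

\begin{remark}\label{rem:analytic}
If $\beta(y)=1+y$, then $\delta\ge1$ and \eqref{eqn:deriv} says that $\phi$ is analytic. This covers $G=(\lambda I-A_0)^{-1}$ with $A_0$ hyperbolic, in agreement with Theorem~\ref{thm:AK}. The solution is also analytic, for any $\beta$, when $\omega$ is constant. In that case $ik\omega$ stays on the imaginary axis, and $V_K$ can be taken independent of $K$.
\end{remark}

%=====================================================
\section{Approximation of the center manifold}\label{sec:approx}
Fix one component of $\phi^\mu$, and denote it by $\psi^\mu(\theta,r)$ in the polar coordinates $w=(r\cos\theta,r\sin\theta)$. We write $\psi=\psi^1$. The orbit through $(a,0)$ is a curve $r=R(\theta,a)$, where $R$ is analytic and $R=a+O(a^2)$. Fix $a_0>0$ so small that for $0\le a\le a_0$ these orbits lie in $U$, are transverse to the rays, and satisfy $\partial R/\partial a>0$. For a closed interval $J\subset[0,a_0]$ define the annulus
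\[
\Omega_J=\{(\theta,R(\theta,a)):0\le\theta\le2\pi,\ a\in J\}.
\]
Let $\pol_N$ be the space of functions $\sum_{j=0}^Nb_j(\theta)r^j$ with bounded measurable complex coefficients, and put
\[
d_{J,N}(\psi)=\inf_{P\in\pol_N}\sup_{\Omega_J}|\psi-P|,\qquad
\err_M(\psi)=\inf\max_jd_{J_j,N_j}(\psi).
\]
The second infimum is over all subdivisions of $[0,a_0]$ into closed intervals $J_j$ and all degrees with $\sum_j(N_j+1)\le M$. Thus $\err_M$ is the best error attainable with $M$ coefficient functions, however they are computed. This is the count used for splines with variable knots and degrees \cite{DS80}. There, root-exponential rates are caused by an isolated singularity, whereas our $\psi$ is smooth everywhere.

The approximation $\tilde\psi_{\nu,N}$ of \cite{AK} divides $[0,a_0]$ into $\nu$ equal intervals. On each annulus it is the Taylor polynomial of $\psi$ in $r$, of order $N$, about the inner boundary. As in the convergence theorem of \cite{AK}, the coefficients are taken to be exact.

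\begin{theorem}\label{thm:upper}
Assume \textup{(H)}. For every large $M$ there are $\nu$ and $N$, with $\nu(N+1)\le M$, such that
\[
\err_M(\psi)\le\sup|\psi-\tilde\psi_{\nu,N}|\le e^{-cE(M)}.
\]
The same holds for $\psi^\mu$, uniformly in $|\mu|<7$.
\end{theorem}

\begin{pf}
Put $m=N+1$. Each annulus has radial width at most $C/\nu$. By \eqref{eqn:deriv} and Taylor's formula, the error is at most $C(C'/(\nu\delta(m)))^m$. Take $\nu=\lceil eC'/\delta(m)\rceil$, so that the error is at most $Ce^{-m}$. Since $\delta(m)\le\delta(1)$, we have $\nu m\le C''m/\delta(m)$ for some $C''\ge1$. This is at most $M$ when $m=\lfloor E(M/C'')\rfloor$, and then $m\ge E(M)/C''-1$ by \eqref{eqn:scaling}.
\end{pf}

We turn to lower bounds. Let $g(\lambda)$ be the chosen component of
\[
G(\lambda)\,\frac{\partial F}{\partial\xi}(0,0)\,(1,\lambda,\ldots,\lambda^{d-1})^T,
\]
so that $g$ is the transfer function of the linearized zero dynamics from $\xi_1$ to that component. Abbreviate $\omega(a,0)$ to $\omega(a)$, and $\hat f_k(a,0)$ to $\hat f_k(a)$. Since $\psi^0=0$, the function $\Psi^\mu=\psi^\mu/\mu$ is holomorphic in $\mu$ and uniformly bounded. Differentiating \eqref{eqn:fbi-k} at $\mu=0$ gives
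\begin{equation}\label{eqn:linear}
\widehat{\Psi^0}_k(a)=g(ik\omega(a))\,\hat p_k(a).
\end{equation}
If $F$ is linear, then $\Psi^0=\psi$. We use the following hypotheses on the poles and on the reference.
\begin{itemize}
\item[(P)] We have $\beta(y)=o(y)$, and there is a constant $C$ with the following property. For every large $y$ there are functions $g_1,g_2$, holomorphic and bounded by $e^{Cy}$ on the disk $|\lambda-iy|<y/2$, with $g_2g=g_1$ on the imaginary diameter, and there is a point $\lambda_*$ such that
\[
|\lambda_*-iy|\le C\beta(y),\qquad g_2(\lambda_*)=0,\qquad |g_1(\lambda_*)|\ge e^{-Cy}.
\]
\item[(R)] There is a compact interval $J_0\subset(0,a_0]$ of positive length on which $\omega'\ne0$. There is also a set $\mathcal K$ of positive integers, meeting $[y,2y]$ for all large $y$, such that $|\hat p_k|\ge e^{-Ck}$ on a fixed complex neighborhood of $J_0$ for all $k\in\mathcal K$.
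\end{itemize}

The mechanism is as follows. By \eqref{eqn:linear}, the $k$th harmonic has a pole within distance $C\delta(k)$ of each point of $J_0$, of strength at least $e^{-Ck}$. With about $M$ coefficients per unit length, such a pole leaves an error of at least $e^{-C(k+M\delta(k))}$. The two terms balance at $k=E(M)$. The first lemma extracts the pole from an arbitrary approximation.

\begin{lemma}\label{lem:pole}
Assume \textup{(H)}, \textup{(P)} and \textup{(R)}. There are constants $\rho\in(0,1]$, $C_0$, $C_1$ and $k_0$ with the following property. For every $a\in J_0$, every $k\in\mathcal K$ with $k\ge k_0$, every $N$ and every $P\in\pol_N$, there is a holomorphic function $H$ on $|x|\le\rho$ such that:
\begin{enumerate}
\item[\textup{(i)}] $|H(x)|\le e^{C_1k}\big(1+\sup_\theta|P(\theta,R(\theta,a+x))|\big)$;
\item[\textup{(ii)}] $|H(x)|\le e^{C_1k}\sup_\theta|(\Psi^0-P)(\theta,R(\theta,a+x))|$ when $a+x\in[0,a_0]$;
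\item[\textup{(iii)}] $|H(x_*)|\ge e^{-C_1k}$ at some point with $|x_*|\le C_0\delta(k)$.
\end{enumerate}
\end{lemma}

\begin{pf}
Let $\sigma(\theta,a)$ be the phase at which the orbit through $(a,0)$ has polar angle $\theta$. Then
\[
\hat P_k(a)=\pm\frac1{2\pi}\int_0^{2\pi}P(\theta,R(\theta,a))\,e^{-ik\sigma(\theta,a)}\,\frac{\partial\sigma}{\partial\theta}(\theta,a)\,d\theta,
\]
where the sign is the sense of rotation. Choose $\rho<\min J_0$ so small that $R$, $\sigma$, $\partial\sigma/\partial\theta$, $\omega$ and all the $\hat p_k$ are holomorphic in $a$ and uniformly bounded within distance $2\rho$ of $J_0$, and that the lower bound in (R) holds there. Require also that $|\omega(a+x)-\omega(a)|<\omega(a)/2$ for $a\in J_0$ and $|x|\le\rho$. The integral extends $\hat P_k$ holomorphically, with
\[
|\hat P_k(a+x)|\le e^{Ck}\sup_\theta|P(\theta,R(\theta,a+x))|.
\]
Apply (P) with $y=k\omega(a)$, and put
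\[
H(x)=g_1(ik\omega(a+x))\,\hat p_k(a+x)-g_2(ik\omega(a+x))\,\hat P_k(a+x).
\]
Then (i) is immediate. For real $x$, equation \eqref{eqn:linear} gives $H=g_2\cdot(\widehat{\Psi^0}_k-\hat P_k)$, which proves (ii).

By \eqref{eqn:scaling}, $|\lambda_*/(ik)-\omega(a)|\le C\delta(k)$, and this tends to zero as $k\to\infty$. Since $\omega'\ne0$ on $J_0$, for large $k$ there is $x_*$ with $ik\omega(a+x_*)=\lambda_*$ and $|x_*|\le C_0\delta(k)$, uniformly in $a$. At this point $H(x_*)=g_1(\lambda_*)\hat p_k(a+x_*)$, which proves (iii).
\end{pf}

In what follows, $L$ denotes a Lipschitz constant for $R(\theta,\cdot)$ within complex distance $\rho$ of $J_0$. We also need Bernstein's inequality: a polynomial of degree at most $N$ that is bounded by $1$ on $[-1,1]$ is bounded at $x\in\cplx$ by $|x+\sqrt{x^2-1}|^N\le(1+2|x|)^N$, where the root is chosen to make the modulus at least $1$. Since $\partial R/\partial a\ge c$, applying it on each ray gives, for $J=[a-h,a+h]$ and $P\in\pol_N$,
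\begin{equation}\label{eqn:bernstein}
|P(\theta,R(\theta,a)+x)|\le(1+C|x|/h)^N\sup_{\Omega_J}|P|,\qquad x\in\cplx.
\end{equation}

The next lemma is the lower bound on a single annulus. Its improvement for thin annuli will be needed in the nonlinear case. We write $E=E(M)$ and $\delta_M=\delta(E)=E/M$. Under (P), $\delta_M\to0$.

\begin{lemma}\label{lem:patch}
Assume \textup{(H)}, \textup{(P)} and \textup{(R)}, and let $J_*$ be a sufficiently short closed subinterval of $J_0$ of positive length. For every $A\ge1$ there are constants $C_A$ and $M_A$ such that, if $M\ge M_A$, $J\subset J_*$ and $N+1\le AM|J|$, then
\[
d_{J,N}(\Psi^0)\ge\exp\Big(-C_AE\min\big(1,\sqrt{|J|/\delta_M}\,\big)\Big).
\]
\end{lemma}

\begin{pf}
Write $J=[a-h,a+h]$. We take $J_*$ so short that always $h\le\rho/(2e)$ and $h^{1/4}\le\rho/(1+2C_0)$. We increase $k_0$ so that $k_0\in\mathcal K$ and $2C_0\delta(k_0)\le\rho/(2e)$. For $k\in\mathcal K$ with $k\ge k_0$, put
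\[
\Lambda=\log\frac\rho h,\qquad \gamma=\log\Big(1+\frac{2C_0\delta(k)}h\Big).
\]
Then
\begin{equation}\label{eqn:gap}
\Lambda-\gamma=\log\frac{\rho}{h+2C_0\delta(k)}\ge1.
\end{equation}

Suppose that $P\in\pol_N$ and $|\Psi^0-P|\le\epsilon$ on $\Omega_J$, with $0<\epsilon\le1$. Then $|P|\le C$ on $\Omega_J$. Let $H$ be given by Lemma~\ref{lem:pole}, and let
\[
\mathsf g(x)=\log\big|x/h+\sqrt{x^2/h^2-1}\big|
\]
be the Green function of the complement of $[-h,h]$. The ellipse $\mathsf g\le\Lambda$ lies in $|x|\le\rho$. On its boundary, (i) and \eqref{eqn:bernstein} give $\log|H|\le Ck+CN\Lambda$. On $[-h,h]$, (ii) gives $\log|H|\le Ck+\log\epsilon$. By the maximum principle,
\[
\log|H|\le Ck+CN\mathsf g+(1-\mathsf g/\Lambda)\log\epsilon
\]
throughout the ellipse. The right side is nondecreasing in $\mathsf g$, and $\mathsf g(x_*)\le\gamma$. Hence (iii) yields
\begin{equation}\label{eqn:key}
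\log\frac1\epsilon\le C\,\frac{\Lambda}{\Lambda-\gamma}\,(k+N\gamma).
\end{equation}

It remains to choose $k$. Put $t=\min(1,h/\delta_M)$, and note that
\[
N+1\le2AMh=2AEh/\delta_M.
\]
It suffices to bound the right side of \eqref{eqn:key} by $C_AE\sqrt t$.

Suppose first that $h\ge\delta_M^{3/2}$. The quantity $E^2t=\min(E^2,EMh)$ is at least $\min(E^2,E/(2A))$, so it is large when $M$ is large. We can therefore choose $k\in\mathcal K$, $k\ge k_0$, with $E\sqrt t\le k\le2E\sqrt t$. By \eqref{eqn:scaling} and the assumption on $h$,
\[
\delta(k)\le\delta_M/\sqrt t\le\sqrt h.
\]
So $h+2C_0\delta(k)\le\rho h^{1/4}$, and \eqref{eqn:gap} gives $\Lambda-\gamma\ge\Lambda/4$. If $t=1$, then $N\gamma\le2C_0N\delta_M/h\le4AC_0E$. If $t<1$, then
\[
N\gamma\le2AEt\log(1+2C_0t^{-3/2})\le C_AE\sqrt t.
\]
In both cases \eqref{eqn:key} gives the required bound.

Suppose next that $h<\delta_M^{3/2}$. Then $t=h/\delta_M<h^{1/3}$, so $\Lambda\le3\log(1/t)$. Take $k=k_0$. By \eqref{eqn:gap} and \eqref{eqn:key},
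\[
\log\frac1\epsilon\le C(N+1)\Lambda^2\le C_AEt\log^2(1/t)\le C_AE\sqrt t,
\]
as required.
\end{pf}

For linear zero dynamics we can now show that Theorems~\ref{thm:smooth} and~\ref{thm:upper} are both sharp.

\begin{theorem}\label{thm:linear}
Assume \textup{(H)}, \textup{(P)} and \textup{(R)}, and let $F$ be linear. Then, for all large $M$,
\begin{equation}\label{eqn:rate}
e^{-CE(M)}\le\err_M(\psi)\le e^{-cE(M)}.
\end{equation}
Moreover, for every $a\in J_0$, the sizes
\[
t_m(a)=\frac1{m!}\max_\theta\Big|\frac{\partial^m\psi}{\partial r^m}(\theta,R(\theta,a))\Big|
\]
of the radial Taylor coefficients satisfy
\begin{equation}\label{eqn:growth}
c\le\limsup_{m\to\infty}\frac{\beta(m)}m\,t_m(a)^{1/m}\le C.
\end{equation}
\end{theorem}

\begin{pf}
The upper bounds have already been proved. Consider a subdivision with $\sum(N_j+1)\le M$. Since $\sum|J_j\cap J_*|=|J_*|$, some $j$ satisfies $N_j+1\le M|J_j\cap J_*|/|J_*|$. Lemma~\ref{lem:patch}, applied to $J_j\cap J_*$, gives the lower bound in \eqref{eqn:rate}.

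Now suppose that the upper limit in \eqref{eqn:growth} is less than $\epsilon$, where $2LC_0\epsilon<1$. Then, for some $B\ge1$, we have $t_0\le B$ and $t_m\le B(\epsilon/\delta(m))^m$ for all $m\ge1$. For large $k\in\mathcal K$, let $P$ be the radial Taylor polynomial of order $k$ about the orbit through $(a,0)$, and let $H$ be given by Lemma~\ref{lem:pole}. By (ii), $H$ vanishes to order at least $k+1$ at $0$.

The radius $r_k=\delta(k)/(2L\epsilon)$ is less than $\rho$ for large $k$. For $|x|\le r_k$,
\[
|P(\theta,R(\theta,a+x))|\le B+B\sum_{m=1}^k\Big(\frac{\delta(k)}{2\delta(m)}\Big)^m\le2B.
\]
By (i), (iii) and the Schwarz lemma,
\[
e^{-C_1k}\le|H(x_*)|\le3Be^{C_1k}(2LC_0\epsilon)^{k+1}.
\]
Letting $k\to\infty$ gives $\epsilon\ge e^{-2C_1}/(2LC_0)$, which proves \eqref{eqn:growth}.
\end{pf}

To end the section we treat nonlinear zero dynamics, by transferring the lower bound from $\mu=0$ to most other values of $\mu$. Potential theory in a parameter is used in a similar way by P\'erez-Marco \cite{PM01}, following Il'yashenko, to prove generic divergence of normalizing series. We need the following form of Cartan's minimum modulus estimate \cite[Ch.~I, Theorem~11]{Le80}. If $f$ is holomorphic and $|f|\le1$ on $|\mu|\le6$, and $|f(0)|\ge e^{-Q}$ with $Q>0$, then
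\begin{equation}\label{eqn:cartan}
\meas\{\mu\in[-1,1]:|f(\mu)|\le e^{-tQ}\}\le Ce^{-t},\qquad t>0,
\end{equation}
where $C$ is an absolute constant.

\begin{theorem}\label{thm:nonlinear}
Assume \textup{(H)}, \textup{(P)} and \textup{(R)}. There are $c$, $C$ and $M_0$ such that, for all $M\ge M_0$ and $B\ge1$,
\begin{equation}\label{eqn:tail}
\meas\big\{\mu\in[-1,1]:\err_M(\psi^\mu)<|\mu|e^{-BE(M)}\big\}\le Ce^{-cB}.
\end{equation}
Consequently, for almost every $\mu\in[-1,1]$,
\[
0<\liminf_{M\to\infty}\frac{-\log\err_M(\psi^\mu)}{E(M)}<\infty,\qquad
\limsup_{M\to\infty}\frac{-\log\err_M(\psi^\mu)}{E(M)\log\log M}<\infty.
\]
\end{theorem}

\begin{pf}
The best subdivision depends on $\mu$, so we first pass to a family of intervals that does not. Call an interval \textit{dyadic} if it arises from $J_*$ by repeated bisection. Let $\ell$ be the largest length of a dyadic interval not exceeding $B\delta_M$. Then either $\ell=|J_*|$ or $\ell>B\delta_M/2$. Let $\mathcal D$ be the family of dyadic intervals $J$ with
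\[
|J_*|/(16M)\le|J|\le\ell.
\]
Define $N_J$ by $N_J+1=\lfloor AM|J|\rfloor$, where $A\ge16/|J_*|$ is a constant to be fixed below. Call $J\in\mathcal D$ \textit{exceptional for} $\mu$ if $d_{J,N_J}(\Psi^\mu)\le e^{-BE/2}$.

We claim that, if $M$ is large and $\err_M(\Psi^\mu)<e^{-BE}$, then the exceptional intervals have total length at least $|J_*|/16$. Take a subdivision and polynomials with error less than $e^{-BE}$, and put $I_j=J_j\cap J_*$. The $I_j$ with $N_j+1>2M|I_j|/|J_*|$ have total length at most $|J_*|/2$. Let $I$ be one of the others, and let $P\in\pol_N$ be its polynomial. The middle half of $I$ contains a dyadic interval $I'$ with
\[
|I'|\ge|I|/8\ge|J_*|/(16M).
\]
The intervals $I'$ have total length at least $|J_*|/16$, so it suffices to show that each is a union of exceptional intervals.

If $|I'|\le\ell$, then $I'\in\mathcal D$ and $N\le N_{I'}$, so $I'$ is exceptional. Otherwise, cut $I'$ into dyadic intervals $J$ of length $\ell$. In this case $2M\ell>BE$, and these intervals belong to $\mathcal D$. If $a$ is the center of one of them, \eqref{eqn:bernstein} with $h=|I|/4$ gives
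\[
|P(\theta,R(\theta,a)+x)|\le Ce^{C_2M|x|},\qquad x\in\cplx,
\]
with constants independent of $A$ and $B$. On $\Omega_J$ we have $|x|\le L\ell$. By Cauchy's inequality on the circle $|x|=eL\ell$, truncating $P$ after the power $x^{N_J}$ changes it on $\Omega_J$ by at most $Ce^{(eC_2L-A)M\ell}$. Fix $A\ge eC_2L+2$, so that this is at most $Ce^{-BE}$. Then $J$ is exceptional for large $M$, uniformly in $B\ge1$, and the claim follows.

Next fix $J\in\mathcal D$. By the Hahn--Banach theorem there is a linear functional $\mathcal L$ of norm one, on the bounded functions on $\Omega_J$, that annihilates $\pol_{N_J}$ and satisfies $\mathcal L\Psi^0=d_{J,N_J}(\Psi^0)$. Let $C_3\ge1$ bound all the $\Psi^\mu$, and put $f(\mu)=\mathcal L\Psi^\mu/C_3$. This function is holomorphic, and $|f(\mu)|\le\min(1,d_{J,N_J}(\Psi^\mu))$. By Lemma~\ref{lem:patch}, $|f(0)|\ge e^{-Q}$ with
\[
Q=CE\min\big(1,\sqrt{|J|/\delta_M}\,\big).
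\]
The factor $C_3$ has been absorbed here, since $E^2|J|/\delta_M=EM|J|$ is large. By \eqref{eqn:cartan}, the set of $\mu\in[-1,1]$ for which $J$ is exceptional has measure at most
\[
C\exp\Big(-cB\max\big(1,\sqrt{\delta_M/|J|}\,\big)\Big).
\]

The dyadic intervals of any one length have total length $|J_*|$, and at most $1+\log_2B$ of the lengths in $\mathcal D$ exceed $\delta_M$. The integral over $\mu\in[-1,1]$ of the total length of the exceptional intervals is therefore at most
\[
C|J_*|\Big((1+\log_2B)e^{-cB}+\sum_{j\ge0}e^{-cB2^{j/2}}\Big)\le C|J_*|e^{-cB/2}.
\]
Since $\err_M(\psi^\mu)=|\mu|\err_M(\Psi^\mu)$, the claim and Markov's inequality give \eqref{eqn:tail}.

The lower limit in the statement is positive by Theorem~\ref{thm:upper}. If it exceeds $B$ and $\mu\ne0$, then $\mu$ belongs to the set in \eqref{eqn:tail} for all large $M$. By Fatou's lemma such $\mu$ form a set of measure at most $Ce^{-cB}$, so the lower limit is finite almost everywhere. For the upper limit, apply \eqref{eqn:tail} with $M=2^j$ and $B=(2/c)\log j$, and use the Borel--Cantelli lemma. The remaining values of $M$ follow from \eqref{eqn:scaling} and the monotonicity of $\err_M$.
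\end{pf}

\begin{remark}
\begin{enumerate}
\item Every non-isochronous center has a reference satisfying (R). Take $p=\re\big(\zeta/(1-\zeta)\big)$, for which $\hat p_k(a)=\frac12\zeta(a,0)^k$ when $k\ge1$.
\item Neither part of (R) can simply be dropped. If $\omega$ is constant, the solution is analytic by Remark~\ref{rem:analytic}. For equation \eqref{eqn:scalar} below, one can also start from an analytic $\phi$ and let the equation define $p$.
\item The lower bounds concern approximations that are piecewise polynomial in $r$. The Galerkin approximations in \eqref{eqn:galerkin} converge geometrically, but their coefficients are not polynomials in the amplitude.
\end{enumerate}
\end{remark}

%=====================================================
\section{Examples}\label{sec:examples}
We first verify (R) for the reference of \cite{AK}, and then consider several kinds of zero dynamics.

\begin{example}\label{exm:duffing}
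Take Duffing's oscillator $\dot w_1=w_2$, $\dot w_2=-w_1-bw_1^3$, with $b>0$, and let $p=w_1$. The solution starting at $(a,0)$ is
\[
w_1=a\operatorname{cn}\big(\sqrt{1+ba^2}\,t,\kappa\big),\qquad \kappa^2=\frac{ba^2}{2(1+ba^2)}.
\]
Let $\mathsf K$ be the complete elliptic integral and $q$ the nome of the modulus $\kappa$. The Fourier series of $\operatorname{cn}$ \cite[(22.11.2)]{NIST} gives, for odd $k\ge1$,
\[
\omega(a)=\frac{\pi\sqrt{1+ba^2}}{2\mathsf K}=1+\frac38ba^2+O(a^4),\qquad
\hat p_k(a)=\frac{\pi a}{\kappa\mathsf K}\,\frac{q^{k/2}}{1+q^k}.
\]
On a small complex neighborhood of any compact interval of positive amplitudes we have $c\le|q|\le1-c$. Hence, for small $a_0$, condition (R) holds for every compact interval $J_0\subset(0,a_0]$ of positive length, with $\mathcal K$ the odd positive integers.\hfill$\square$
\end{example}

\begin{example}\label{exm:delay}
Let the zero dynamics be the retarded equation
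\[
\dot x(t)=\sum_{j=0}^lA_jx(t-j\tau)+F(z(t),\xi(t)),\qquad z(t)=\big(x(t-j\tau)\big)_{j=0}^l,
\]
with $l\ge1$ and $\tau>0$. Suppose that $\Delta(\lambda)=\lambda I-\sum A_je^{-j\tau\lambda}$ is invertible on the imaginary axis. The blocks of $G$ are $e^{-j\tau\lambda}\Delta(\lambda)^{-1}$.

Condition (H) holds with $\beta(y)=\log(e+y)$. Indeed, if $c_0\le1/(2l\tau)$, then $|e^{-j\tau\lambda}|\le(e+|\lambda|)^{1/2}$ on the region in (H), so $G=O(|\lambda|^{-1/2})$ there for large $|\lambda|$. Decreasing $c_0$ takes care of the bounded part of the region.

We show that (P) holds exactly when $g$ has infinitely many poles. Write
\[
g(\lambda)=Q_1(\lambda,e^{-\tau\lambda})/Q_2(\lambda,e^{-\tau\lambda})
\]
with coprime real polynomials $Q_1(\lambda,X)$ and $Q_2(\lambda,X)$. Since $Q_2$ divides $\det(\lambda I-\sum A_jX^j)$, we may take it monic in $\lambda$. In particular $Q_2(\lambda,0)\not\equiv0$.

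Suppose that $Q_2$ depends on $X$. By Puiseux's theorem, $Q_2(\lambda,X)=0$ has a solution $X(\lambda)$ that is holomorphic for large $\lambda$ in the upper half-plane and asymptotic to a non-zero constant times a rational power of $\lambda$. Thus $\log X(\lambda)=O(\log|\lambda|)$. By Rouch\'e's theorem, for each large integer $j$ the equation
\[
\tau\lambda-2\pi ij+\log X(\lambda)=0
\]
has a root $\lambda_j$ with $|\lambda_j-2\pi ij/\tau|\le C\log j$. There $e^{-\tau\lambda_j}=X(\lambda_j)$, so the denominator of $g$ vanishes. Coprimality gives polynomials $S_1,S_2$ such that $S_1Q_1+S_2Q_2$ is a non-zero polynomial in $\lambda$ alone. Evaluating at $(\lambda_j,X(\lambda_j))$ shows that the numerator has modulus at least $j^{-C}$. Both numerator and denominator are entire of exponential type. Hence (P) holds, and $g$ has infinitely many poles.

If $Q_2$ does not depend on $X$, then $g$ has finitely many poles and (P) fails. In this case $\Psi^0$ is an analytic function of $w$ near the origin. Indeed, $Q_2(L_s)^{-1}p$ is analytic by Remark~\ref{rem:analytic}. One obtains $\Psi^0$ from it by applying $Q_1(L_s,T)$, where $T$ is composition with the time $-\tau$ map of the exosystem.

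For a concrete case, take the exponentially stable zero dynamics
\begin{equation}\label{eqn:scalar}
\dot x(t)=-2x(t)+x(t-1)+\xi_1(t)
\end{equation}
and the reference of Example~\ref{exm:duffing}. Theorem~\ref{thm:linear} gives, for all large $M$,
\[
e^{-C\sqrt{M\log M}}\le\err_M(\psi)\le e^{-c\sqrt{M\log M}}.
\]
The patchy method attains this rate with a number of annuli of order $\sqrt{M/\log M}$ and a degree of order $\sqrt{M\log M}$. On every orbit with $0<a\le a_0$, the upper limit of $t_m(a)^{1/m}(\log m)/m$ is positive and finite. So the Taylor polynomials on any fixed annulus are unbounded as their order grows.

The Taylor series at the origin diverges as well. If it converged to a function $\psi^*$, each harmonic of $\psi-\psi^*$ would be real analytic in $w$ on one fixed connected neighborhood of the origin, by \eqref{eqn:fbi-k}. Each would also be flat at the origin, and hence zero. Then $\psi=\psi^*$ near the origin, contrary to \eqref{eqn:growth}.\hfill$\square$
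\end{example}

\begin{example}\label{exm:pendulum}
Add a delayed torque to the cart and inverted pendulum of \cite{AK}. With cart position $\xi_1$, angle $x_1$, rod length $\ell_0$ and gravitational acceleration $g_0$, the equations are
\[
\ddot\xi_1=u,\qquad \ell_0\ddot x_1=g_0\sin x_1-u\cos x_1-\varepsilon x_1(t-\tau).
\]
The variable $x_2=\dot x_1+\ell_0^{-1}\xi_2\cos x_1$ removes $u$ from the second equation and puts it in the form of Example~\ref{exm:delay}. For the component $x_1$,
\[
g(\lambda)=\frac{-\lambda^2}{\ell_0\lambda^2-g_0+\varepsilon e^{-\tau\lambda}}.
\]
The zero dynamics are hyperbolic for $|\varepsilon|<g_0$. Let the cart track $\mu w_1$, with $w$ as in Example~\ref{exm:duffing}. When $\varepsilon=0$, the best error is at most $e^{-cM}$. When $0<|\varepsilon|<g_0$, however small $\varepsilon$ and $\tau>0$ are, Theorem~\ref{thm:nonlinear} gives
\[
0<\liminf_{M\to\infty}\frac{-\log\err_M(\psi^\mu)}{\sqrt{M\log M}}<\infty
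\]
for almost every $\mu\in[-1,1]$.\hfill$\square$
\end{example}

\begin{example}\label{exm:modal}
Let a string of unit length and wave speed have one end displaced by $\xi_1$, and the other attached to a dashpot with coefficient $b>0$, $b\ne1$. The displacement of the damped end has transfer function
\[
G(\lambda)=g(\lambda)=\frac1{\cosh\lambda+b\sinh\lambda}.
\]
Its poles are equally spaced on a vertical line in the left half-plane. So (H) and (P) hold with $\beta=1$, and under (R) the optimal exponent has order $\sqrt M$.

In fact every width function with $\beta(y)=o(y)$ occurs. Take $F=\xi_1$ and the system of damped modes
\[
G(\lambda)=g(\lambda)=\sum_{j\in\mathbb Z}\frac{2^{-|j|}}{\lambda-\lambda_j},\qquad \lambda_j=-\beta(|j|)+ij.
\]
If $|\im\lambda-j|\le1$, then $\beta(|\im\lambda|)\le C\beta(|j|)$. For small $c_0$ the region in (H) therefore stays a fixed distance from all the poles, and (H) holds.

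For (P), let $l=\lceil2y\rceil$ and $m=\lfloor y\rfloor$, and take
\[
g_2(\lambda)=y^{-l}\prod_{j=1}^l(\lambda-\lambda_j),\qquad g_1=g_2g,\qquad\lambda_*=\lambda_m.
\]
Both functions are holomorphic and bounded by $e^{Cy}$ on the disk in (P), and
\[
|g_1(\lambda_*)|\ge2^{-m}y^{-l}(m-1)!\,(l-m)!\ge2^{-m-l}y^{-l}(l-1)!\ge e^{-Cy}.
\]
Taking $\beta=(1+y)^\alpha$ with $0\le\alpha<1$ shows that every power $M^\gamma$ with $1/2\le\gamma<1$ is the order of an optimal exponent.\hfill$\square$
\end{example}

\begin{example}\label{exm:ode}
In the setting of Theorem~\ref{thm:AK}, the rate $e^{-cM}$ cannot be improved either. Take $\dot z=-z+\xi_1$, $p=w_1$, and $\dot w=(1+|w|^2)(-w_2,w_1)$. Then
\[
\psi(0,r)=r/Q(r),\qquad Q(r)=1+(1+r^2)^2.
\]
Suppose that a polynomial $P$ of degree at most $N$ approximates this function within $\epsilon$ on an interval $J$. Then $r-QP$ has degree at most $N+4$ and is bounded by $C\epsilon$ on $J$. At a root of $Q$ it takes a fixed non-zero value. Bernstein's inequality gives $\epsilon\ge c(c|J|)^{N+4}$. Every subdivision of cost at most $M$ has an interval with $N+1\le M|J|/a_0$. Since $|J|\log(1/|J|)$ is bounded above, $\err_M(\psi)\ge e^{-CM}$.\hfill$\square$
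\end{example}

%=====================================================
\section{Conclusion}
For a planar exosystem satisfying (R) and zero dynamics satisfying (H) and (P), the accuracy of piecewise radial polynomial solutions of the FBI equations is governed by the equation $E^2=M\beta(E)$. Equally spaced Taylor patches of a common order attain the exponent $E(M)$. For linear zero dynamics, adapting the annuli, degrees or coefficients gains at most a constant factor in that exponent. For nonlinear zero dynamics we have proved this along a sequence of costs, for almost every scaling of the reference. We do not know whether the factor $\log\log M$ in Theorem~\ref{thm:nonlinear} can be removed.

\end{document}
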